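\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}

\title{Truthful Online Mechanisms for Value Maximizers under Budget and RoS Constraints with Random-Order Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auto-bidding platform must allocate each impression when it arrives, and it relies on advertisers to report their budgets and return-on-spend (RoS) targets. For $n$ value maximizers with public additive valuations over divisible items, Liu, Shen and Wang (2026) give an offline mechanism that is incentive compatible and earns half of the first-best revenue. They also give an online algorithm that tracks this mechanism but has no incentive guarantee. We study online mechanisms that are incentive compatible on every arrival sequence.

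We first show that such mechanisms cannot track the offline one. On some i.i.d.\ instances they have linear revenue regret, and on others they give a buyer only an $O(n^{-1/3})$ fraction of her offline utility. Our main result is that a constant fraction of the revenue can still be recovered, up to an additive loss. We give a randomized online mechanism that is incentive compatible and respects all constraints after every item, on every sequence, and for every outcome of its coins. If a known number of items with values in $[0,\bar v]$ arrive in uniformly random order, its expected revenue is at least an absolute (very small) constant times the first-best revenue, minus $O(n\bar v\log^2(4n))$. The mechanism uses no prior. For i.i.d.\ items with non-atomic valuations it can be made deterministic.
\end{abstract}

\section{Introduction}

In an auto-bidding system, an advertiser states a budget and a target return on spend (RoS), and asks for as much value as these two constraints allow. The platform predicts the value of each impression itself. It cannot observe the constraints, and it cannot see future impressions. A usable mechanism therefore has to elicit the constraints truthfully and allocate the impressions online.

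\citet{liu2026} address these two requirements separately. They show that clearing the market through an extended Eisenberg-Gale program is incentive compatible (IC) and earns half of the first-best revenue. This mechanism needs all items in advance. They then give an online algorithm whose revenue and utilities approach those of the mechanism when the items are stochastic. The analysis of that algorithm takes the constraints as given. This leaves open whether one mechanism can be both IC and online while earning a constant fraction of the first-best revenue. Splitting every item equally is IC and online, but it guarantees only a $1/n$ fraction with $n$ buyers.

In this paper, we answer the question positively for random-order arrivals, up to an additive loss that does not grow with the number of items. We keep the incentive requirement of \citet{liu2026}: truthful reporting must be optimal for every realization of the valuations. Three obstacles stand in the way.
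\begin{itemize}
\item \emph{The platform cannot pace by budget.} A buyer's relevant impressions may stop at any moment. Until her budget binds, she can therefore overstate it at no risk, so her allocation must ignore it.
\item \emph{The platform cannot drop a buyer whose budget is spent.} She could have reported a stricter RoS target and waited for cheaper impressions. When those appear she is owed more value, although she pays nothing more.
\item \emph{Sampling the buyers does not protect a dominant buyer.} Prices learned from the other buyers can be far too low on the items that she dominates. Those items then go to buyers who bring little revenue.
\end{itemize}

Our mechanism lets a buyer use a large budget only after her payments have shown that she has one. It begins with opening stages that sell small lots at falling markups. These stages satisfy the small budgets first, and they use a bounded amount of supply per unit of revenue. A congestion price keeps a small lot within the reach of a dominant buyer. The remaining items are then sold in auctions, where each buyer bids with the market-clearing multiplier that her earlier payments certify.

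\subsection{Main Results}
Throughout, valuations are public and additive, items are divisible, and budgets and RoS targets are private. Our contributions are the following.
\begin{enumerate}
\item The market-clearing outcome has no truthful online implementation (Theorem~\ref{thm:limits}). With two buyers and i.i.d.\ items, every IC and individually rational (IR) online mechanism has linear revenue regret on some type profile. With $n$ buyers, it can be forced to give one buyer an $O(n^{-1/3})$ fraction of her market-clearing utility.
\item We construct the \emph{certified-bid mechanism}. It is online, IC and IR on every sequence and for every outcome of its coins (Theorem~\ref{thm:ic}).
\item When a known number of items with values in $[0,\bar v]$ arrive in uniformly random order, this mechanism earns a constant fraction of the first-best revenue in expectation, minus $O(n\bar v\log^2(4n))$ (Theorem~\ref{thm:main}). This is our main result. The constant, which is $2^{-45}$ in our proof, does not depend on the number of buyers, their types or their valuations. For i.i.d.\ items with non-atomic valuations, a deterministic mechanism achieves the same constant (Corollary~\ref{cor:det}).
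\end{enumerate}

\subsection{Related Work}

\textbf{Truthful mechanisms for value maximizers.} The closest work is \citet{liu2026}, whose model, benchmark and convex program we use. \citet{alimohammadi2023} prove a related incentive property of first-price auctions with uniform bidding. \citet{xing2023} characterize IC mechanisms for private budgets and RoS targets, and show that a buyer may always be charged the most her constraints allow. Their auctions compute a critical RoS after ranking all items and then withdraw tentative allocations. Our rule for selling from supply curves (Section~\ref{sec:curves}) is a running version of their construction. \citet{lu2023} give offline approximations to the first-best revenue, including a constant factor for additive buyers in large markets. Like them, we use the random partition of buyers introduced by \citet{goldberg2006}.

\textbf{Online allocation without incentives.} Online budgeted allocation is studied by \citet{mehta2007} for adversarial order and by \citet{devanur2009} for random order. \citet{gao2021} learn Fisher market equilibria online. \citet{caragiannis2026} show that repeatedly computing a first-price pacing equilibrium is $1/4$-competitive. These guarantees take the buyers' constraints as given. We borrow the idea of learning multipliers from a prefix from \citet{devanur2009}, and an exchangeability argument from \citet{kesselheim2014}. \citet{udwani2021} studies algorithms that do not know the budgets. A similar restriction arises here from incentives. Our Lemma~\ref{lem:compare} is close to the monotonicity results of \citet{conitzer2022}.

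\textbf{Auctions with online supply.} For quasi-linear buyers, \citet{babaioff2010} and \citet{devanur2018} prove lower bounds for truthful auctions with unknown supply. \citet{goel2013} show that the clinching auction can be run online when the units are identical and the budgets are public. Our items are heterogeneous and our budgets are private. We know of no earlier IC online mechanism for our setting whose revenue ratio is independent of the number of buyers.

\section{Preliminaries}

\subsection{Valuations and Financial Constraints}
A seller has $m$ divisible items for $n$ buyers. Buyer $i$ has value $v_{i,j}\in[0,\bar v]$ for item $j$, where $\bar v>0$. Her private type consists of a budget $\lambda_i>0$ and an RoS target $\tau_i\ge1$. If she receives fractions $x_{i,j}$, her value is $u_i=\sum_jv_{i,j}x_{i,j}$. With total payment $t_i$, her utility is $u_i$ if
\begin{equation}\label{eq:constraints}
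t_i\le\min\{\lambda_i,\,u_i/\tau_i\},
\end{equation}
and $-\infty$ otherwise. The revenue is $\Rev=\sum_it_i$. The \emph{first-best revenue} is
\[
\Rev^{FB}=\max_x\ \sum_i\min\Big\{\lambda_i,\ \frac1{\tau_i}\sum_jv_{i,j}x_{i,j}\Big\},
\]
where $x\ge0$ and $\sum_ix_{i,j}\le1$ for every $j$.

\subsection{Online Mechanisms}
\begin{definition}[Online Mechanism]
An online mechanism knows $n$, $m$ and $\bar v$, and receives the reported types at the start. The items arrive one at a time. When item $j$ arrives, the mechanism observes $(v_{i,j})_i$ and irrevocably chooses its allocation and nonnegative payments.
\end{definition}

\begin{definition}[Incentive Compatibility and Individual Rationality]
A deterministic online mechanism is IC if, for every item sequence and all reports of the others, a truthful report maximizes each buyer's utility. It is IR if a truthful buyer always satisfies \eqref{eq:constraints}. A randomized mechanism is IC and IR if it is a distribution over deterministic mechanisms with these properties.
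\end{definition}

Incentives thus involve no assumption on arrivals. For revenue we use the \emph{random-order model}: an adversary chooses the types and the items, and the items arrive in uniformly random order. A guarantee in this model also holds in expectation for i.i.d.\ items, by conditioning on the multiset of items.

\subsection{Market-Clearing Prices}
A \emph{market} $\M$ consists of a nonempty set $N$ of buyers and a set $J$ of items, with a budget $\Lambda_i>0$ and a cap $\kappa_i>0$ for each buyer.

\begin{definition}[Equilibrium]
An equilibrium of $\M$ consists of multipliers $0<w_i\le\kappa_i$, prices $p_j=\max_{i\in N}w_iv_{i,j}$, and an allocation $x$ such that:
\begin{itemize}
\item every item is fully allocated, and $x_{i,j}>0$ only if $w_iv_{i,j}=p_j$;
\item the spending $e_i=\sum_jp_jx_{i,j}=w_iu_i$ is at most $\Lambda_i$, with equality if $w_i<\kappa_i$.
\end{itemize}
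\end{definition}

These are the optimality conditions for minimizing the convex function $\sum_j\max_iw_iv_{i,j}-\sum_i\Lambda_i\log w_i$ over $0<w\le\kappa$, which is the dual of the extended Eisenberg-Gale program. The minimum is attained, so an equilibrium exists. We fix one equilibrium for each market. The \emph{market-clearing mechanism} of \citet{liu2026} implements an equilibrium for $(\Lambda_i,\kappa_i)=(\lambda_i,1/\tau_i)$. We write $\Rev^*=\sum_jp_j$ for its revenue.

\begin{lemma}[Comparison of Markets]\label{lem:compare}
Let $\M'$ be obtained from $\M$ by removing buyers, adding items, and lowering budgets and caps. Take any equilibria of the two markets, and mark the quantities of $\M'$ with primes.
\begin{enumerate}
\item[(a)] $w'_i\le w_i$ for every $i\in N'$. In particular, the multipliers and prices of a market are unique.
\item[(b)] Suppose that items are added and nothing else changes. Then $\sum_{j\in J}p_j\le\sum_{j\in J'}p'_j$. If a single item $j$ is added and $\Lambda_i>2p'_j$, then $w'_i\ge w_i/2$.
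\item[(c)] Suppose that only the budget and cap of buyer $i$ change, and that $w'_i<\kappa'_i$. Then $u'_i\le u_i$.
\end{enumerate}
\end{lemma}

All proofs are in the Appendix.

\section{Limits of Online Market Clearing}\label{sec:limits}

We begin by making the first obstacle precise.

\begin{lemma}[Budgets Cannot Be Used Early]\label{lem:oblivious}
Fix a deterministic IC and IR online mechanism, an item sequence, a buyer with target $\tau$, and the other reports. Let $u_j(\lambda)$ be her value after $j$ items when she reports $(\lambda,\tau)$. Let $\lambda<\lambda'$. If $u_j(\lambda')\le\lambda\tau$, or if $u_j(\lambda)\le\lambda\tau-\bar v$, then $u_j(\lambda)=u_j(\lambda')$.
\end{lemma}

The online algorithm of \citet{liu2026} is designed to match both the revenue and the utilities of the market-clearing mechanism. The lemma implies that a truthful mechanism can guarantee neither, even when it knows the distribution of the items.

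\begin{theorem}[No Truthful Online Implementation]\label{thm:limits}
The following hold for every IC and IR online mechanism, randomized or not, with $\bar v=1$, i.i.d.\ items, and budgets proportional to $m$.
\begin{enumerate}
\item[(a)] Let $n=2$ and let $4$ divide $m$. There is a fixed distribution, with independent valuations of bounded density, such that $\E[\Rev^*]-\E[\Rev]\ge m/40-\sqrt m/16$ for some type profile.
\item[(b)] Let $n=d^3$ for an integer $d\ge4$. There is a distribution on $\{0,1\}^n$ such that, for some type profile, some buyer's expected value is at most $6n^{-1/3}+o(1)$ times her expected market-clearing value, as $m\to\infty$.
\end{enumerate}
\end{theorem}

A constant-factor loss in revenue is therefore unavoidable. Part (b) also shows that a revenue guarantee cannot be proved by giving every buyer a constant share of her market-clearing value.

\section{The Certified-Bid Mechanism}\label{sec:mech}

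The mechanism has two building blocks. The first provides incentives, and the second shares an item among the buyers.

\subsection{Selling from Supply Curves}\label{sec:curves}
Let $\mathcal P=\{2^k:k\in\mathbb Z\}$. A \emph{supply curve} is a bounded nondecreasing function $H:\mathcal P\to\mathbb R_+$. We read $H(r)$ as the amount of value on sale at price $r$ per unit of value. Suppose a buyer is shown a curve $H_j$ when the $j$-th item arrives. If she reports $(\lambda,\tau)$, we bring her cumulative value to
\begin{equation}\label{eq:entitlement}
u_j=\max_{j'\le j}\ \max_{r\in\mathcal P,\ r\le1/\tau}\ \min\{H_{j'}(r),\ \lambda/r\},
\end{equation}
and her cumulative payment to $\min\{\lambda,u_j/\tau\}$. Both are nondecreasing in $j$, starting from $u_0=0$. The maximum is attained, because for small $r$ the minimum equals $H_{j'}(r)$, which is nondecreasing in $r$.

\begin{lemma}[Supply Curves]\label{lem:curves}
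\leavevmode
\begin{enumerate}
\item[(a)] Suppose the curves do not depend on the buyer's report. Then after every item, a truthful report satisfies her constraints, and no report that satisfies them gives her a larger value.
\item[(b)] Suppose $u_j>u_{j-1}$, and let $r$ attain \eqref{eq:entitlement}, necessarily with $j'=j$. If $H$ is an earlier curve or the zero curve, then $rH(r)<\lambda$ and $u_j-u_{j-1}\le H_j(r)-H(r)$.
\end{enumerate}
\end{lemma}

Part (b) is the source of our certificates. A buyer who gains from extending $H$ at price $r$ must have $\lambda>rH(r)$ and $1/\tau\ge r$. The mechanism can rely on this without letting the curve depend on her report.

\subsection{Token Prices}
During the opening stages the buyers visit each item in a common order. The item has a counter of \emph{tokens}, which are an accounting device and are never charged. Let $Z_k$ be the counter just before the $k$-th visit. The $k$-th visitor faces the token price
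\begin{equation}\label{eq:token}
\p_k=\frac{2n\,Z_k^2}{Z_1+\dots+Z_k}.
\end{equation}
If she takes a fraction $x$ of the item, then $Z_{k+1}=Z_k+\pi_kx$. This resembles a constant-product market maker \citep{angeris2019} whose inventory is replenished at each position.

\begin{lemma}[Token Prices]\label{lem:token}
Let $0<Z_1\le\dots\le Z_{n+1}$ be arbitrary, and let $\pi_k=2nZ_k^2/(Z_1+\dots+Z_k)$.
\begin{enumerate}
\item[(a)] If $Z_{k+1}\le2Z_k$ for all $k$, then $\sum_{k=1}^n(Z_{k+1}-Z_k)/\pi_k\le1$.
\item[(b)] For every $K\le n$ and $y>0$, at most $8nZ_K/y$ positions $k\le K$ have $\pi_k>y$.
\end{enumerate}
\end{lemma}

Part (a) says that the item is never oversold. Part (b) says that at most positions the price is at most a constant times the final counter, however much the counter grows.

\subsection{The Mechanism}
Set
\[
A=2^{38},\qquad D=\lceil\log_2(n+1)\rceil,\qquad \epsilon_s=2^{-21-s},\qquad
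\ell_s=\Big\lceil\frac m{16}\max\Big\{2^{-s},\frac1{D+1}\Big\}\Big\rceil
\]
for $s=0,\dots,D$. If $m<16(D+1)$, the mechanism sells nothing. Otherwise $\sum_s\ell_s\le3m/16+D+1\le m/4$, and we divide the sequence into consecutive blocks
\[
S,\ B_D,\ B_{D-1},\ \dots,\ B_0,\ F,\qquad |S|=\lfloor m/2\rfloor,\quad |B_s|=\ell_s,\quad |F|\ge m/4.
\]
The \emph{virtual market} $\M(N,J)$ has buyers $N$ and items $J$. It gives buyer $i$ the budget $\Lambda_i=A\lambda_i+3\bar v$ and the cap $1/\tau_i$, computed from her report.

\begin{definition}[Certified-Bid Mechanism]\label{def:mech}
Assign each buyer independently and uniformly to one of three groups $N_0,N_1,N_2$. Independently, draw a uniformly random visiting order of all $n$ buyers. Buyers in $N_0\cup N_1$ receive and pay nothing. Each buyer $i\in N_2$ is served by rule \eqref{eq:entitlement} from the curves defined below. Thus $x_{i,j}=(u_{i,j}-u_{i,j-1})/v_{i,j}$, with $0/0=0$.
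\begin{enumerate}
\item \textbf{Sampling.} The items of $S$ are not sold, and the zero curve is shown. For every buyer $k$, let $\omega_k$ be her multiplier in $\M(N_0\cup\{k\},S)$. For each later item $j$, define
\[
b_{k,j}=\omega_kv_{k,j},\qquad q_j=\max_{k\in N_0\cup N_1}b_{k,j},\qquad b_{-i,j}=\max_{k\ne i}b_{k,j}.
\]
An empty maximum is $0$.

\item \textbf{Opening stages $s=D,\dots,0$.} Let $j\in B_s$. If $q_j>0$, start its counter at $Z_1=\epsilon_sq_j$ and let the buyers visit it. A buyer of $N_2$ in position $k$ is offered a \emph{lot}, namely the fraction $Z_1/\pi_k$ of the item, at token price $\pi_k$. If $q_j=0$, no lot is offered and the counter is $0$.

For $c\in\mathcal P$, let $O^s_{i,j}(c)$ be the total value of the lots offered to $i$ in stage $s$, up to and including item $j$, whose token price is at most $c$ times her value for the whole item. Show her the curve
\begin{equation}\label{eq:opening}
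H_{i,j}(r)=\min\big\{O^s_{i,j}(4^{-s}r),\ 4H^{s+1}_i(4r)\big\}.
\end{equation}
Here $H^{s}_i$ denotes her last curve of stage $s$, and $H^{D+1}_i\equiv\infty$.

\item \textbf{Final auctions.} For $r\in\mathcal P$, take the market $\M(N_0\cup\{i\},S)$, and replace buyer $i$'s budget by $ArH^0_i(r)+3\bar v$ and her cap by $r$. Her multiplier there is the \emph{certified multiplier} $\hat\omega_i(r)$. At item $j\in F$, show her the curve
\begin{equation}\label{eq:final}
H_{i,j}(r)=H^0_i(r)+\sum_{j'\in F,\ j'\le j}v_{i,j'}\,\one\big[\hat\omega_i(r)v_{i,j'}>b_{-i,j'}\big].
\end{equation}
\end{enumerate}
\end{definition}

Stage $s$ marks up the token price by $4^s$. It offers at most four times the value that the previous stage offered at four times the price. In the final auctions, a buyer's certified bid must beat the bids that the others' full reports would support.

\begin{theorem}[Feasibility and Incentives]\label{thm:ic}
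For every item sequence and every choice of groups and visiting order, the certified-bid mechanism is a feasible, IC and IR online mechanism. The outcome reached after each item is itself IC and IR.
\end{theorem}

\section{Revenue Guarantee of the Certified-Bid Mechanism}\label{sec:rev}

We now assume truthful reports, random order, and $m\ge16(D+1)$. Let $(w^\circ,p^\circ,x^\circ)$ be the equilibrium of the virtual market with all buyers and all items. It is not random. Write $e_i$ for buyer $i$'s spending in it, and let $R=\sum_jp^\circ_j=\sum_ie_i$. We first relate $R$ to the benchmark and to the sampled prices.

\begin{lemma}[Benchmark]\label{lem:benchmark}
We have $\Rev^{FB}\le2R$. The item $j$ arriving at any fixed time after $S$ satisfies $\E[q_j]\le4R/m$.
\end{lemma}

The next lemma deals with the second obstacle. A buyer whose budget is spent may keep consuming, but the link between consecutive stages in \eqref{eq:opening} limits how much.

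\begin{lemma}[Tokens Are Covered by Revenue]\label{lem:spend}
On every sequence, a buyer with final payment $t_i$ adds at most $3\cdot4^{-s}t_i$ tokens to the counters during any stage $s<D$.
\end{lemma}

We next describe when a buyer pays a constant share of $e_i$. Fix $i$ with $e_i>0$. Give item $j$ the weight $\mu_j=p^\circ_jx^\circ_{i,j}\le\bar v$, and write $\mu(J)=\sum_{j\in J}\mu_j$. Let $Y$ be the set of items outside $S$ that have positive weight. Let $\gamma$ be the smallest $\mu$-weighted median of $b_{-i,j}/v_{i,j}$ on $Y$, with $\gamma=0$ if $Y$ is empty. Put
\begin{gather*}
Y^-=\{j\in Y:b_{-i,j}\le\gamma v_{i,j}\},\qquad Y^+=\{j\in Y:b_{-i,j}\ge\gamma v_{i,j}\},\\
Y'=\{j\in Y^+:q_j=b_{-i,j}\}.
\end{gather*}
Both $Y^-$ and $Y^+$ have weight at least $\mu(Y)/2$. The plan is that her payments for lots of $Y'$ certify a multiplier high enough to win $Y^-$.

\begin{definition}[Good Buyer]
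A buyer $i$ with $e_i>0$ is \emph{good} if all of the following hold.
\begin{enumerate}
\item[(G1)] She is in $N_2$, her position is at most $K=\lceil n/2\rceil$, and $\mu(Y')\ge\mu(Y^+)/4$.
\item[(G2)] $\mu(Y'\cap B_s)\ge\ell_se_i/(64m)$ for every $s$, and $\mu(Y^-\cap F)\ge e_i/64$.
\item[(G3)] Her equilibrium value $\tilde u_i$ in $\M(N_0\cup\{i\},S)$ satisfies $w^\circ_i\tilde u_i\le64e_i$.
\item[(G4)] For every $s$, the items $j\in B_s$ on which she is offered a lot at a token price above $p^\circ_j/2$ have total weight at most $\ell_se_i/(128m)$.
\end{enumerate}
\end{definition}

\begin{lemma}[Good Buyers Pay]\label{lem:pay}
A good buyer pays at least $(e_i-3\bar v)/A$.
\end{lemma}

\begin{lemma}[Good Buyers Are Common Unless Revenue Is High]\label{lem:common}
\[
\sum_ie_i\Pr[i\text{ is good}]\ \ge\ \frac R{61}-2^{19}\,\E[\Rev]-2082\,n\bar v(D+1)^2 .
\]
\end{lemma}

Lemmas~\ref{lem:benchmark}, \ref{lem:pay} and~\ref{lem:common} give our main result.

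\begin{theorem}[Constant Fraction of the First-Best Revenue]\label{thm:main}
The certified-bid mechanism is IC and IR. For every type profile and every set of $m$ divisible items with values in $[0,\bar v]$, if the items arrive in uniformly random order, then
\[
\E[\Rev]\ \ge\ 2^{-45}\Big(\Rev^{FB}-2^{18}\,n\bar v\log_2^2(4n)\Big).
\]
\end{theorem}

The mechanism needs only finitely many random outcomes, and non-atomic valuations can supply them.

\begin{corollary}[A Deterministic Mechanism]\label{cor:det}
There is a deterministic online mechanism that is IC and IR on every sequence and has the following property. If the items are i.i.d.\ from any distribution on $[0,\bar v]^n$ under which buyer $1$'s valuation is non-atomic, then
\[
\E[\Rev]\ \ge\ 2^{-45}\Big(\E[\Rev^{FB}]-2^{19}\,n\bar v\log_2^2(4n)\Big).
\]
\end{corollary}

\begin{remark}[Scope of the Guarantee]
In the stochastic regime of \citet{liu2026}, $n$ is fixed and the budgets grow linearly in $m$. The benchmark then grows linearly while our additive loss stays constant. The theorem shows that the competitive ratio is bounded, but our constant is far too small for practice, and we do not know the best one. Unlike their algorithm, our mechanism is centralized.
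\end{remark}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
(a) Suppose that $G=\{i\in N':w'_i>w_i\}$ is nonempty. Each $i\in G$ has $w_i<\kappa_i$, so she spends $\Lambda_i>0$ in $\M$. Let $L$ be the set of items on which $G$ spends a positive amount in $\M$. For $j\in L$ we have $p'_j>p_j$, while every $k\in N'\setminus G$ has $w'_kv_{k,j}\le p_j$. So $G$ buys all of $L$ in $\M'$. This gives the contradiction
\[
\sum_{i\in G}\Lambda_i\le\sum_{j\in L}p_j<\sum_{j\in L}p'_j\le\sum_{i\in G}\Lambda'_i .
\]

In (b) and (c) the two markets have the same buyers, and $p'_j\le p_j$ on $J$ by (a). Let $G=\{k:w'_k<w_k\}$ and $L=\{j\in J:p'_j<p_j\}$. In $\M$, only members of $G$ buy items of $L$, because any other buyer has $w_kv_{k,j}\le p'_j<p_j$ there. In $\M'$, members of $G$ spend nothing on $J\setminus L$, because $0<p'_j=w'_kv_{k,j}$ implies $p'_j<p_j$. Therefore
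\begin{equation}\label{eq:drop}
\sum_{j\in J}(p_j-p'_j)\le\sum_{k\in G}(e_k-e'_k)+\sum_{j\in J'\setminus J}p'_j .
\end{equation}
If $k\in G$ has an unchanged budget and cap, then $w'_k<\kappa_k$, so $e'_k=\Lambda_k\ge e_k$. Her term can be dropped from \eqref{eq:drop}.

(b) All buyers' terms can be dropped, which proves the first claim. Now let $j$ be the only new item, and suppose $w'_i<w_i/2$. Then $i$ spends $\Lambda_i$ in $\M'$. Every old item $l$ on which she spends has $p'_l\le p_l/2$, that is, $p'_l\le p_l-p'_l$. By \eqref{eq:drop},
\[
\Lambda_i\le p'_j+\sum_{l\in J}(p_l-p'_l)\le2p'_j .
\]

(c) If $w'_i=w_i$, then $i$ is below her cap in both markets, and $u'_i=\Lambda'_i/w_i\le\Lambda_i/w_i=u_i$. Otherwise $i\in G$. Whenever $x'_{i,j}>0$ we have $p_j-p'_j\ge(w_i-w'_i)v_{i,j}$. So \eqref{eq:drop} gives
\[
(w_i-w'_i)u'_i\le e_i-e'_i=w_iu_i-w'_iu'_i,
\]
and hence $u'_i\le u_i$.
\end{proof}

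\subsection{Omitted Proofs of Section~\ref{sec:limits}}

\subsubsection{Proof of Lemma~\ref{lem:oblivious}}
\begin{proof}
Replace all items after $j$ by items that are worthless to the buyer. This does not change the first $j$ decisions, so her final value is $u_j(\cdot)$. By IR, the outcome of report $\lambda$ is acceptable to type $\lambda'$. By IC, $u_j(\lambda')\ge u_j(\lambda)$. If $u_j(\lambda')\le\lambda\tau$, then report $\lambda'$ pays at most $u_j(\lambda')/\tau\le\lambda$. Its outcome is then acceptable to type $\lambda$, and IC gives equality.

Now suppose $u_j(\lambda')>\lambda\tau$. Let $j'<j$ be the last time, possibly $0$, with $u_{j'}(\lambda')\le\lambda\tau$. By the first case,
\[
u_j(\lambda)\ge u_{j'}(\lambda)=u_{j'}(\lambda')>\lambda\tau-\bar v .
\]
So the second hypothesis implies the first.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:limits}}
\begin{proof}
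We apply Lemma~\ref{lem:oblivious} to each outcome of the mechanism's coins.

\textbf{Part (a).} Let $\eta=1/200$. Buyer 1's value is uniform on $[1-\eta,1]$. Independently, an item is \emph{high} or \emph{low} with equal probability, and buyer 2's value is uniform on $[1-\eta,1]$ or $[0,\eta]$ accordingly. Let $(\lambda_2,\tau_2)=(m,2)$, $\tau_1=1$ and $\lambda_1\in\{m/4,m\}$. Buyer 2 cannot exhaust her budget, so her equilibrium multiplier is $1/2$. By Lemma~\ref{lem:oblivious}, buyer 1's expected value $X$ from the first $m/4$ items is the same for both of her budgets.

\emph{Case $\lambda_1=m$.} Here $w_1=1$, so $\Rev^*\ge(1-\eta)m$. By IR,
\[
\Rev\le u_1+u_2/2\le\sum_j(1+v_{1,j}x_{1,j})/2 .
\]
Hence $\E[\Rev]\le7m/8+X/2$, and the regret is at least $m/8-X/2-\eta m$.

\emph{Case $\lambda_1=m/4$.} In expectation, buyer 1 takes at least $X-m/8$ units of high items. So $\E[u_2]\le\eta m+5m/8-X$, and
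\[
\E[\Rev]\le m/4+\E[u_2]/2\le9m/16-X/2+\eta m/2 .
\]
Let $h$ be the number of high items. If $w_1\ge(1-\eta)/2$, every equilibrium price is at least $1/2-\eta$. Otherwise buyer 1 spends $m/4$ and buys no high item, so $\Rev^*\ge m/4+(1-\eta)h/2$. In both cases $\Rev^*\ge m/2-\eta m-(m/2-h)^+/2$. Since $\E[(m/2-h)^+]\le\sqrt m/4$, the regret is at least $X/2-m/16-3\eta m/2-\sqrt m/8$.

The two regrets sum to at least $m/20-\sqrt m/8$, which proves (a).

\textbf{Part (b).} With probability $d^{-2}$ an item is \emph{common} and has value $1$ for everyone. Otherwise it is \emph{private} to a uniformly random buyer, with value $1$ for her and $0$ for the others. Let $\rho=(1-d^{-2})/n$ and $f=\rho+d^{-2}$. Thus a buyer values a fraction $f$ of the items in expectation.

Give every buyer the target $1$ and the budget $\lambda=(1-1/d)\rho m$. Some buyer $i$ receives at most $m/(d^2n)$ units of common items in expectation. By Markov's inequality, she receives more than $\rho m/d$ such units with probability at most $2/d$. Let $j=\lfloor(1-3/d)m\rfloor$. With probability $1-o(1)$, at most $(1-2/d)\rho m-1$ of the first $j$ items are private to her. So with probability at least $1-2/d-o(1)$, her value at time $j$ is at most $\lambda-1$.

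Now raise her budget to $m$. On the event above, Lemma~\ref{lem:oblivious} shows that her value at time $j$ is unchanged, and so is at most $m/n\le fm/d$. By the law of large numbers, the complementary event contributes at most $(2/d+o(1))fm$ to her expected value at time $j$. The items after $j$ contribute at most $(3/d+o(1))fm$. Her expected value is therefore at most $(6/d+o(1))fm$.

In the equilibrium for the new profile, her multiplier is $1$. With probability $1-o(1)$, every other buyer has more than $\lambda$ private items. Such a buyer purchases all of them within her budget, so her multiplier is below $1$. Buyer $i$ then wins every item that she values. Her expected market-clearing value is $(1-o(1))fm$.
\end{proof}

\subsection{Omitted Proofs of Section~\ref{sec:mech}}

\subsubsection{Proof of Lemma~\ref{lem:curves}}
\begin{proof}
(a) The payment rule ensures \eqref{eq:constraints} for a truthful buyer. Suppose a report $(\hat\lambda,\hat\tau)$ yields value $\hat u>0$, attained on a curve $H$ at price $r$. Then $\hat u\le H(r)$, $r\hat u\le\hat\lambda$ and $r\le1/\hat\tau$. So the payment $\min\{\hat\lambda,\hat u/\hat\tau\}$ is at least $r\hat u$. If this payment satisfies the true constraints, then $r\hat u\le\lambda$ and $r\le1/\tau$. The truthful report therefore yields at least $\min\{H(r),\lambda/r\}\ge\hat u$.

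(b) We have $\min\{H(r),\lambda/r\}\le u_{j-1}<u_j\le\lambda/r$. So $H(r)<\lambda/r$ and $H(r)\le u_{j-1}$. Finally, $u_j\le H_j(r)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:token}}
\begin{proof}
(a) Since $Z_{k+1}\le2Z_k$, we have $(Z_{k+1}-Z_k)/(2Z_k^2)\le1/Z_k-1/Z_{k+1}$. Exchanging the order of summation gives
\[
\sum_{k=1}^n\frac{Z_{k+1}-Z_k}{\pi_k}\le\frac1n\sum_{l=1}^nZ_l\sum_{k=l}^n\Big(\frac1{Z_k}-\frac1{Z_{k+1}}\Big)\le1 .
\]

(b) For each integer $a\ge0$, the positions $k\le K$ with $2^{-a-1}Z_K<Z_k\le2^{-a}Z_K$ are consecutive. If $k$ is the $h$-th of them, then $Z_1+\dots+Z_k\ge hZ_k/2$, so $\pi_k\le4n2^{-a}Z_K/h$. At most $4n2^{-a}Z_K/y$ of these positions have $\pi_k>y$. Summing over $a$ proves the claim.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ic}}
\begin{proof}
All the curves are bounded. The curves \eqref{eq:opening} are nondecreasing in $r$, by induction on the stages. By Lemma~\ref{lem:compare}(a), so is $\hat\omega_i(r)$, and hence so are the curves \eqref{eq:final}.

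\textbf{Step 1: Feasibility of the opening stages.} Compare $H_{i,j}$ with the preceding curve of the same stage, or with the zero curve if $j$ is the first item of the stage. The curve rises by at most the value of the current lot. By Lemma~\ref{lem:curves}(b), the buyer takes at most that lot. So $Z_{k+1}\le Z_k+Z_1\le2Z_k$. By Lemma~\ref{lem:token}(a), at most one unit of the item is allocated.

\textbf{Step 2: Feasibility of the final auctions.} Suppose buyer $i$ gains value at $j\in F$, at price $r\le1/\tau_i$. Apply Lemma~\ref{lem:curves}(b) to her preceding curve, which is at least $H^0_i$. It shows that $rH^0_i(r)<\lambda_i$, that $\hat\omega_i(r)v_{i,j}>b_{-i,j}$, and that $x_{i,j}\le1$. The market defining $\hat\omega_i(r)$ thus gives her a budget and cap no larger than those in the market defining $\omega_i$. By Lemma~\ref{lem:compare}(a), $\hat\omega_i(r)\le\omega_i$, so $b_{i,j}>b_{-i,j}$. At most one buyer satisfies this inequality.

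\textbf{Step 3: Incentives.} Buyers outside $N_2$ receive and pay nothing, whatever they report. Let $i\in N_2$. For $k\ne i$, the multiplier $\omega_k$ depends only on the items and the reports of $N_0\cup\{k\}$. So $q_j$ and $b_{-i,j}$ do not depend on $i$'s report. By induction on the visiting order, her opening curves depend only on the items, the reports of $N_0\cup N_1$, and the reports of earlier visitors. Her certified multipliers depend only on $H^0_i$, on $S$, and on the reports of $N_0$. None of her curves depends on her own report, and Lemma~\ref{lem:curves}(a) applies.
\end{proof}

\subsection{Omitted Proofs of Section~\ref{sec:rev}}

\subsubsection{Proof of Lemma~\ref{lem:benchmark}}
\begin{proof}
The first claim is the revenue bound of \citet{liu2026}, applied to the virtual market. We include a short proof. Consider any allocation $x$. Buyers with $w^\circ_i<1/\tau_i$ have $\lambda_i\le\Lambda_i=e_i$, so they contribute at most $R$ to the first-best objective. The other buyers contribute at most $\sum_{i,j}w^\circ_iv_{i,j}x_{i,j}\le\sum_jp^\circ_j=R$.

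For the second claim, let $p'$ be the prices of the virtual market with all buyers and the items $S\cup\{j\}$. All caps are at most $1$, so $p'_j\le\bar v$ and $\Lambda_k>2p'_j$ for every $k$. By Lemma~\ref{lem:compare}(a), $\omega_k$ is at most $k$'s multiplier in the virtual market with all buyers and the items $S$. By Lemma~\ref{lem:compare}(b), adding $j$ at most halves that multiplier. Hence $q_j\le2p'_j$.

Given the set $S\cup\{j\}$, the item $j$ is uniform in it. The prices $p'$ sum to at most $R$, by Lemma~\ref{lem:compare}(b). So $\E[q_j]\le2R/(|S|+1)\le4R/m$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:spend}}
\begin{proof}
We omit the index $i$. Suppose her value rises at item $j\in B_s$, at price $r_j$. Then
\[
r_j\le1/\tau,\qquad r_ju_j\le\min\{\lambda,u_j/\tau\}\le t .
\]
By Lemma~\ref{lem:curves}(b), the current lot raised her curve at $r_j$. So its token price is at most $4^{-s}r_jv_j$, and she adds at most $4^{-s}r_j(u_j-u_{j-1})$ tokens. Let $u'$ and $u''$ be her values at the start and end of the stage. We may assume $u''>u'$. She adds at most $4^{-s}I$ tokens in total, where
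\[
I=\int_{u'}^{u''}\min\{1/\tau,\ t/u\}\,du .
\]
Let $r$ be the price of her last gain in the stage. By \eqref{eq:opening}, $u''\le\min\{4H^{s+1}(4r),\lambda/r\}$.

If $4r\le1/\tau$, then the previous stage already gave her
\[
u'\ge\min\{H^{s+1}(4r),\lambda/(4r)\}\ge u''/4 .
\]
In this case $I\le t\ln4$. If $4r>1/\tau$, then the part of the integral below $u''/4$ is at most $u''/(4\tau)\le ru''\le t$. In this case $I\le t+t\ln4$. Either way, $I\le3t$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:pay}}
\begin{proof}
Let $u^\circ=e_i/w^\circ_i$. Choose $c\in\mathcal P$ with $w^\circ_i/2<c\le w^\circ_i$, and note that $c\le1/\tau_i$. By \eqref{eq:entitlement}, every curve $H$ shown to $i$ satisfies $t_i\ge\min\{\lambda_i,cH(c)\}$. Also $\lambda_i\ge(e_i-3\bar v)/A$, because $e_i\le\Lambda_i$. It therefore suffices to find a curve with
\begin{equation}\label{eq:goal}
cH(c)\ge\min\{\lambda_i,\ e_i/A\}.
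\end{equation}
For $j\in Y$ we have $p^\circ_j=w^\circ_iv_{i,j}$, and hence $v_{i,j}\ge\mu_j/w^\circ_i>0$.

\textbf{Step 1: The opening stages.} By (G2) and (G4), stage $s$ offers her lots at token price at most $p^\circ_j/2\le cv_{i,j}$ on a subset of $Y'$ of weight at least
\[
\frac{\ell_se_i}{128m}\ge2^{-s-11}e_i,
\]
provided that $\gamma>0$. (In that case $q_j\ge\gamma v_{i,j}>0$ on $Y'$, so the lots exist.) Each such lot has value at least $\epsilon_sq_j/c\ge\epsilon_s\gamma v_{i,j}/c$. Write $O^s$ for $O^s_{i,j}$ at the end of the stage. Then
\[
c\,O^s(c)\ge\epsilon_s\gamma\,2^{-s-11}u^\circ=4^{-s}\,2^{-32}\gamma u^\circ ,
\]
and this also holds when $\gamma=0$. Unrolling \eqref{eq:opening} gives $H^0_i(c)=\min_s4^sO^s(c)$. Therefore
\begin{equation}\label{eq:ticket}
cH^0_i(c)\ge2^{-32}\gamma u^\circ .
\end{equation}
If $\gamma\ge c$, the right side is at least $2^{-33}e_i$, and $H^0_i$ satisfies \eqref{eq:goal}. It also does so if $cH^0_i(c)\ge\lambda_i$. We may thus assume that $\gamma<c$ and $cH^0_i(c)<\lambda_i$.

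\textbf{Step 2: The certified multiplier exceeds $\gamma$.} This is clear if $\hat\omega_i(c)=c$. Otherwise she spends her whole budget in the market defining $\hat\omega_i(c)$. That market is $\M(N_0\cup\{i\},S)$ with her budget and cap lowered. By Lemma~\ref{lem:compare}(c) and (G3), her value there is at most $\tilde u_i\le64u^\circ$. With \eqref{eq:ticket} we obtain
\[
\hat\omega_i(c)\ge\frac{AcH^0_i(c)+3\bar v}{64u^\circ}>\frac{2^{38}\cdot2^{-32}}{64}\,\gamma=\gamma .
\]

\textbf{Step 3: The final auctions.} Every $j\in Y^-\cap F$ now has $\hat\omega_i(c)v_{i,j}>b_{-i,j}$. By \eqref{eq:final} and (G2), her last curve has $H(c)\ge u^\circ/64$. So $cH(c)\ge e_i/128$, which gives \eqref{eq:goal}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:common}}
\begin{proof}
We bound $\Pr[\text{G1}]$ from below. We then bound the probability that (G1) holds while each other condition fails. Sums over $i$ range over buyers with $e_i>0$.

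\textbf{Step 1: Condition (G1).} Condition on $S$, on $N_0$, and on $i\in N_2$. This fixes all the bids, and hence $Y^+$. Each other buyer lies outside $N_2$ with probability at least $1/2$. So each $j\in Y^+$ lies in $Y'$ with probability at least $1/2$. A random variable in $[0,1]$ with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$. Hence $\mu(Y')\ge\mu(Y^+)/4$ with probability at least $1/3$. The visiting order is independent, so
\[
\Pr[\text{G1}]\ge\tfrac13\cdot\tfrac12\cdot\tfrac13=\tfrac1{18}.
\]

\textbf{Step 2: Condition (G2).} Consider the sum of a sample drawn without replacement from numbers in $[0,\bar v]$. The inclusion indicators are negatively correlated, so the variance is at most $\bar v$ times the mean. If the mean is at least $a>0$, Chebyshev's inequality shows that the sum is below $a/2$ with probability at most $4\bar v/a$.

The mean of $\mu(Y)$ is at least $e_i/2$. So $\mu(Y)<e_i/4$ with probability at most $8\bar v/e_i$. Otherwise $\mu(Y^-)\ge e_i/8$, and (G1) gives $\mu(Y')\ge e_i/32$. Condition on $S$, the groups and the visiting order. This fixes $Y'$ and $Y^-$, and the remaining items are still in uniformly random order. Then $\mu(Y'\cap B_s)$ has mean at least $\ell_se_i/(32m)$, and $\mu(Y^-\cap F)$ has mean at least $e_i/32$. Using $m/\ell_s\le16(D+1)$ and $D\ge1$, we get
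\[
e_i\Pr[\text{G1, not G2}]\le8\bar v+\sum_{s=0}^D\frac{128m\bar v}{\ell_s}+128\bar v\le2082\,\bar v(D+1)^2 .
\]

\textbf{Step 3: Condition (G3).} The value $\tilde u_i$ does not depend on $i$'s own group. For all $i\in N_0$ it comes from one allocation, the equilibrium of $\M(N_0,S)$. Since $w^\circ_iv_{i,j}\le p^\circ_j$,
\[
\E\sum_{i\in N_2}w^\circ_i\tilde u_i=\E\sum_{i\in N_0}w^\circ_i\tilde u_i\le R .
\]
Markov's inequality gives $\sum_ie_i\Pr[\text{G1, not G3}]\le R/64$.

\textbf{Step 4: Condition (G4).} For an item $j$ of the opening stages, let $Z^{(j)}$ be its final counter. Let $\mathcal E_{i,j}$ be the event that $i\in N_2$, her position is at most $K$, and she is offered a lot of $j$ at a token price above $p^\circ_j/2$.

Fix the order of the items, the groups, and the relative visiting order of the buyers other than $i$. Her position $k$ is then uniform in $\{1,\dots,n\}$. Suppose $q_j>0$ and $p^\circ_j>0$. Let $\tilde Z_1,\dots,\tilde Z_n$ be the counters of item $j$ when she is placed last. Opening allocations do not depend on the positions of later visitors. So when she is in position $k$, the first $k$ counters are $\tilde Z_1,\dots,\tilde Z_k$. Lemma~\ref{lem:token}(b) gives
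\[
\Pr\nolimits_k[\mathcal E_{i,j}]\le16\tilde Z_K/p^\circ_j .
\]
With probability at least $1/2$ we have $k\ge K$, and then $Z^{(j)}\ge\tilde Z_K$. So $\tilde Z_K\le2\,\E_k[Z^{(j)}]$, and
\[
p^\circ_jx^\circ_{i,j}\Pr\nolimits_k[\mathcal E_{i,j}]\le32\,x^\circ_{i,j}\,\E_k[Z^{(j)}] .
\]
This is trivial when $q_j=0$ or $p^\circ_j=0$. Apply Markov's inequality in each stage, average over everything that was fixed, and use $\sum_ix^\circ_{i,j}\le1$. We obtain
\begin{equation}\label{eq:blocked}
\sum_ie_i\Pr[\text{G1, not G4}]\le2^{12}\sum_{s=0}^D\frac m{\ell_s}\,\E\sum_{j\in B_s}Z^{(j)} .
\end{equation}

In stage $D$, each visitor adds at most $Z_1$ tokens, so $Z^{(j)}\le(n+1)\epsilon_Dq_j\le2^{-21}q_j$. In a stage $s<D$, Lemma~\ref{lem:spend} gives
\[
\sum_{j\in B_s}Z^{(j)}\le\epsilon_s\sum_{j\in B_s}q_j+3\cdot4^{-s}\Rev .
\]
By Lemma~\ref{lem:benchmark} and $m/\ell_s\le16\cdot2^s$, the right side of \eqref{eq:blocked} is at most
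\[
2^{12}\Big(4R\,(2^{-21}+2^{-20})+96\,\E[\Rev]\Big)\le\frac{3R}{128}+2^{19}\,\E[\Rev].
\]

The four steps prove the lemma, because $\frac1{18}-\frac1{64}-\frac3{128}=\frac{19}{1152}>\frac1{61}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
IC and IR follow from Theorem~\ref{thm:ic}. Note that $2\le D+1\le\log_2(4n)$. If $m<16(D+1)$, then $\Rev^{FB}\le m\bar v$ makes the claimed lower bound negative. Otherwise Lemmas~\ref{lem:pay}, \ref{lem:common} and~\ref{lem:benchmark} give
\[
(2^{38}+2^{19})\,\E[\Rev]\ \ge\ \frac R{61}-2083\,n\bar v(D+1)^2\ \ge\ \frac{\Rev^{FB}-2^{18}n\bar v(D+1)^2}{122}.
\]
Here we used $3\le(D+1)^2$ and $122\cdot2083<2^{18}$. The theorem follows, since $122\,(2^{38}+2^{19})<2^{45}$ and revenue is nonnegative.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:det}}
\begin{proof}
If $m\le4n$, sell nothing; the bound is trivial. Otherwise leave the first $4n$ items unsold and observe buyer 1's values for them. Use the ranks of the first $n$ values as the visiting order. Split the next $3n$ values into triples, and let the location of the maximum in the $i$-th triple determine buyer $i$'s group. Break ties by index. Run the certified-bid mechanism with these choices on the remaining items.

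The choices do not depend on any report, so Theorem~\ref{thm:ic} gives IC and IR on every sequence. Under the stated assumption, ties have probability zero. The choices then have the distribution required by Definition~\ref{def:mech} and are independent of the remaining items. Discarding $4n$ items lowers the first-best revenue by at most $4n\bar v$. Theorem~\ref{thm:main} now gives the bound.
\end{proof}

\end{document}
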